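# Locally Private Nonparametric Classification When Most Public Data Cannot Be Trusted

Claude

*Autonomous unpublished manuscript*

## Abstract

We study nonparametric classification under local differential privacy (LDP) when the curator is offered $M$ public data sets of $n$ records each, of which only an unknown $k\le M/2$ satisfy the posterior drift assumption. The others are arbitrary, and may be forged after reading everything published before them. For relative signal exponents $\gamma\ge 1/2$, we determine the minimax rate of non-interactive procedures. The bounds match up to a constant when $k\le M^{1-\kappa}$ for a fixed $\kappa>0$, and up to a power of $\log M$ in general. However small $k/M$ is, the valid data sets enter the rate through their full pooled size $kn$. Distrust adds two terms: one limits how small each data set may be, and the other is the private cost of checking them. For polynomially many data sets, checking is polynomially cheaper than learning. We also show that the rate changes form when $\gamma<1/2$, and that it can deteriorate polynomially if the order of publication is lost.

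## 1 Introduction

Under local differential privacy, each user randomizes their own record before sending it (Duchi et al., 2018). In nonparametric classification this doubles the dimension in the rate exponent (Berrett and Butucea, 2019). Ma and Yang (2024) showed that public data can make up for this loss under *posterior drift*, where the public and private distributions share their Bayes classifier. Their minimax rate is the better of the rates of the two samples.

That result takes posterior drift on faith. Ma and Yang recommend offering rewards for public records, and they close by raising the problem of deciding whether a data set satisfies the assumption. Purchased data would arrive as many small data sets of unknown quality. The only ground truth is the private sample, and each use of it spends privacy budget. This suggests three questions.

*1. If only a few public data sets are valid, and we do not know which, can they still be pooled?*

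*2. How much private data does it take to check them?*

*3. Forgers can read public data too. Does this matter?*

Our answers are as follows.

- The valid data sets can be pooled without being identified. From the public data alone we build a list of $O(M/k)$ classifiers. One of them attains the rate of $kn$ valid records, plus a dimension-free term that depends on $M/k$ only through $\log(M/k)/n$. The valid data sets may all have different distributions.
- Checking the candidates separately costs a factor of about $M/k$ in private samples. A single private histogram, too fine to learn from, checks all of them with only logarithmic dependence on $M/k$. The better of these two methods is optimal.
- Forgers who read earlier data sets do no additional harm, provided the curator knows the order of publication. Without that order, the rate can be polynomially worse.

For example, take a Lipschitz regression function in the plane, no margin condition, and valid data drawn from the target distribution. Let there be $N$ private users with a constant privacy budget, and let $M=N$ and $k=n=N^{2/3}$. The private sample together with any one valid data set gives excess risk $N^{-1/6}$. Our rate is $N^{-1/3}\sqrt{\log N}$, although only a fraction $N^{-1/3}$ of the public data is valid.

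Section 2 reviews related work. Section 3 gives the setting and the method, and Section 4 the matching bounds. Section 5 treats strong sources and the order of publication, and Section 6 concludes. All proofs are in the appendix.

## 2 Related Work

### 2.1 Private Transfer Learning

Cai and Wei (2021) introduced the relative signal exponent and found the non-private rates under posterior drift. Ma and Yang (2024) treated a locally private target with one public source. Auddy et al. (2024) allow several sources with different privacy constraints. In all three papers, every source satisfies posterior drift.

In parametric problems, Li et al. (2024) screen sources by comparing their estimates with the target's, and Kovačević et al. (2026) study data set selection through high-dimensional asymptotics. Here a single data set and the private sample may both be far less accurate than the rate we seek, so comparing their separate estimates does not suffice.

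### 2.2 Learning from Untrusted Batches

Qiao and Valiant (2018), Jain and Orlitsky (2020), and Konstantinov et al. (2020) study batches of which a majority come from the target distribution, or from one close to it. They find an error floor of order $n^{-1/2}$ at a constant corruption level. Our term $\rho_{\rm id}$ below extends that floor.

Charikar et al. (2017) handle a valid minority by producing a list and choosing from it with a trusted sample, and we follow this plan. Das et al. (2023) list-decode linear regression from batches. To our knowledge, no minimax rate was known for a valid minority under posterior drift. A difficulty specific to this model is that valid sources agree only in sign, so they need not be close to one another.

### 2.3 Specialists and Private Selection

Our public step combines known online learning tools:

- specialists (Freund et al., 1997);
- the Prod update with several learning rates (Cesa-Bianchi et al., 2007; Gaillard et al., 2014);
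- specialists indexed by subsets of tasks (Koolen et al., 2012);
- online-to-batch conversion on subgroups (Tosh and Hsu, 2022).

We code dyadic trees as Scott and Nowak (2006) do. The near-linear cost of locally private selection among unstructured candidates is known (Ullman, 2018; Gopi et al., 2020). Our lower bound for selection uses chi-square contraction in the manner of Acharya et al. (2020).

## 3 Classification with Untrusted Public Data

### 3.1 Problem Setting

Let $\mathcal X=[0,1]^d$, let labels lie in $\{-1,1\}$, and put $\operatorname{sign}0=1$. The target distribution $P$ has regression function $g(x)=\mathbb E_P[Y\mid X=x]$ and Bayes classifier $f^*=\operatorname{sign}g$. The excess risk of a classifier $f$ is
$$\mathcal E(f)=\int |g|\,\mathbf 1\{f\ne f^*\}\,dP_X .$$

The public data sets $D_1,\dots,D_M$ have $n$ records each and are indexed in order of publication. There is an unknown fixed set $G\subseteq[M]$ of *valid* indices, with $|G|\ge k$. For $i\in G$, conditionally on $D_1,\dots,D_{i-1}$, the data set $D_i$ is an i.i.d. sample from a fixed distribution $Q_i$ with regression function $g_i$. The other data sets are arbitrary. They may depend on $P$, $G$, the $Q_i$, and all earlier data sets.

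There are also $n_P\ge2$ users holding i.i.d. records from $P$, independent of the public data. Each user reports once through an $\varepsilon$-LDP channel $R$, meaning that $R(\cdot\mid x,y)\le e^\varepsilon R(\cdot\mid x',y')$ for all pairs of records. A procedure is *non-interactive* if its channels depend only on the public data and a random seed. It is *sequentially interactive* if they may also depend on earlier reports.

Throughout, $0<\varepsilon\le1$ and
$$N=n_P\varepsilon^2\ge1,\qquad L=M/k\ge2 .$$
Constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $d$, the parameters of Assumptions 1–3 below, and a fixed confidence level $\delta\in(0,1)$.

### 3.2 Tree Specialists on the Public Data

A *marked tree* consists of an integer $J\ge1$, positive integers $e_1,\dots,e_J$, and a tree of dyadic cubes. The root $\mathcal X$ is split, every split creates $2^d$ children, and the depth is at most $J$. Each leaf has a mark in $\{-1,0,1\}$. The marked tree defines a function $h$, equal on a leaf of level $j$ to its mark times $2^{-e_j}$. Thus $|h|\le1/2$.

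Write $J,e_1,\dots,e_J$ in unary, and then list the nodes in depth-first order with two bits each. This code is prefix-free, so the weights $\nu(h)=2^{-\text{code length}}$ sum to at most one.

A *specialist* is a pair $(h,S)$ with $\emptyset\ne S\subseteq[M]$. It votes only on data sets in $S$, and abstains where $h=0$. Its initial weight is
$$W(h,S)=\frac{\nu(h)}{|S|(|S|+1)\binom M{|S|}}.$$

We read the public records in order. Before reading record $s$ of $D_i$, define
$$p_{i,s}(x)=\frac{\sum_{(h,S):\,i\in S}W(h,S)\,h(x)}{\sum_{(h,S):\,i\in S}W(h,S)\,|h(x)|},\tag{1}$$
with $0/0=0$. After reading that record $(X,Y)$, update every specialist with $i\in S$ by
$$W(h,S)\leftarrow W(h,S)\Big(1+\tfrac12Y\big(h(X)-|h(X)|\,p_{i,s}(X)\big)\Big).\tag{2}$$
The classifier attached to $D_i$ is $f_i=\operatorname{sign}\sum_{s\le n}p_{i,s}$. It borrows from all earlier data sets, and its construction has no tuning parameter.

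Finally, draw $H=\lceil L\log(3/\delta)\rceil$ indices independently and uniformly from $[M]$. Their classifiers are the *candidates*.

### 3.3 Privacy Mechanism and Selection

We use the Laplace histogram of Berrett and Butucea (2019) and Ma and Yang (2024), in signed form. Given a finite partition of $\mathcal X$, a user reports
$$Z_A=Y\mathbf 1\{X\in A\}+2\xi_A/\varepsilon$$
for every cell $A$, where the $\xi_A$ are independent standard Laplace variables. The $\ell_1$-sensitivity is $2$, so the report is $\varepsilon$-LDP.

For a function $\psi$ constant on cells, let $\widehat T(\psi)$ be the average of $\sum_A\psi(A)Z_A$ over the reporting users. Its mean is $T(\psi)=\mathbb E_P[Y\psi(X)]$, and $T(f^*)-T(f)=2\mathcal E(f)$. The *$q$-grid* is the partition into cubes of side $1/q$. We use three non-interactive rules.

- **Rule 0 (private data only).** Take the $q$-grid with $q=\lceil N^{1/(2\alpha+2d)}\rceil$. Label each cell $A$ by $\operatorname{sign}\widehat T(\mathbf 1_A)$.
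- **Rule 1 (separate checks).** Assign $\lfloor n_P/H\rfloor$ users to each candidate $f$, with the partition into $\{f=1\}$ and $\{f=-1\}$. Return the candidate with the largest $\widehat T(f)$, or any candidate if $n_P<H$.
- **Rule 2 (one histogram).** Take the $q$-grid with $q=\lceil(N/\log L)^{1/(2\alpha+\alpha\beta+d)}\rceil$. Round each candidate $f$ to the classifier $\bar f$ that takes, on each cell, the label covering the larger Lebesgue measure. Return the rounded candidate with the largest $\widehat T(\bar f)$.

## 4 Theoretical Results

### 4.1 Minimax Convergence Rate

We use the assumptions of Ma and Yang, imposing the third on the valid sources only.

**Assumption 1.** For some $\alpha\in(0,1]$, $|g(x)-g(x')|\le c_L\|x-x'\|_2^\alpha$. The marginal $P_X$ has a density on $\mathcal X$ with values in $[\underline c,\overline c]\subset(0,\infty)$.

**Assumption 2 (margin).** For some $\beta\ge0$, $P_X(|g|\le t)\le C_\beta t^\beta$ for all $t>0$.

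**Assumption 3 (relative signal exponent).** For some $\gamma>0$ and every $i\in G$, the distribution $Q_i$ has marginal $P_X$, $g_ig\ge0$, and $|g_i|\ge C_\gamma|g|^\gamma$.

We assume $\alpha\beta\le1$, since otherwise $g$ cannot change sign (Audibert and Tsybakov, 2007). We also assume $\alpha\beta<d$, which excludes only $d=\alpha\beta=1$. Define
$$\rho_P=N^{-\frac{\alpha(1+\beta)}{2\alpha+2d}},\qquad \rho_{\rm pool}=(kn)^{-\frac{\alpha(1+\beta)}{2\gamma\alpha+d}},\qquad \rho_{\rm id}=\Big(\frac{\log L}{n}\Big)^{\frac{1+\beta}{2\gamma+\beta}},$$
$$\rho_{\rm val}=\min\bigg\{\Big(\frac{L\log L}{N}\Big)^{1/2},\ \Big(\frac{\log L}{N}\Big)^{\frac{\alpha(1+\beta)}{2\alpha+\alpha\beta+d}}\bigg\},$$
and
$$\rho=\min\{\rho_P,\ \rho_{\rm pool}+\rho_{\rm id}+\rho_{\rm val}\}.\tag{3}$$

**Theorem 1.** *Let $C_\beta$ exceed a constant depending on $d,\beta,\gamma,c_L,C_\gamma$, and put $\theta=\log M/\log L$. For every non-interactive procedure, there is an instance satisfying Assumptions 1–3 on which*
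$$\mathbb P\big(\mathcal E(\hat f)\ge c\,\theta^{-(1+\beta)/\gamma}\rho\big)\ge1/3 .$$
*For sequentially interactive procedures, the same holds with $\log L$ replaced by $1$ in $\rho_{\rm val}$.*

If $k\le M^{1-\kappa}$, then $\theta\le1/\kappa$. In every case $\theta\le\log_2M$. In the hard instances the data sets are independent, and the valid ones share one distribution.

If $G$ were known, the rate would be Ma and Yang's $\min\{\rho_P,\rho_{\rm pool}\}$. The two new terms have different causes. Below the scale $\rho_{\rm id}$, the invalid data sets can make the whole collection look uninformative. Below the scale $\rho_{\rm val}$, they can form rival groups of size $k$ between which the private sample cannot decide.

### 4.2 Convergence Rate of the Proposed Classifier

The main step concerns the public data alone.

**Proposition 2.** *Under Assumptions 1–3, let $G_0\subseteq G$ have $k$ elements. For every $t\in(0,1]$,*
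$$\frac1k\sum_{i\in G_0}\mathbb E\int_{\{f_i\ne f^*,\ |g|>t\}}|g|^{2\gamma}\,dP_X\ \lesssim\ \frac{t^{\beta-d/\alpha}}{kn}+\frac{\log L}{n}.\tag{4}$$
*If $\gamma\ge1/2$, then $\frac1k\sum_{i\in G_0}\mathbb E\,\mathcal E(f_i)\lesssim\rho_{\rm pool}+\rho_{\rm id}$.*

The idea is to follow one specialist, which votes only on $G_0$ and abstains near the decision boundary. The cost of describing its tree is shared among the $k$ valid data sets. So is the cost of describing $G_0$, which is of order $k\log L$.

**Theorem 3.** *Suppose Assumptions 1–3 hold with $\gamma\ge1/2$. Use Rule 0 if $\rho=\rho_P$. Otherwise use Rule 1 or Rule 2, according to whether the first or the second term attains $\rho_{\rm val}$. This procedure is non-interactive and $\varepsilon$-LDP, and $\mathcal E(\hat f)\le C\rho$ with probability at least $1-\delta$.*

Since $\alpha\beta<d$, the second exponent in $\rho_{\rm val}$ is strictly larger than the exponent in $\rho_P$. For $\beta=0$ it equals the non-private exponent $\alpha/(2\alpha+d)$. Hence, when $M$ is polynomial in $N$, the public data give a polynomial improvement exactly when
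$$kn\gg N^{\frac{2\gamma\alpha+d}{2\alpha+2d}}\qquad\text{and}\qquad n\gg N^{\frac{\alpha(2\gamma+\beta)}{2\alpha+2d}}$$
hold by polynomial factors. The fraction of valid data sets appears in neither condition.

### 4.3 Protection When No Data Set Is Valid

**Proposition 4.** *Under Assumption 1, one histogram from half of the users yields a set $B\subseteq\mathcal X$ and labels on $B$ with the following property. With probability at least $1-\delta$, the labels agree with $f^*$ on $B$, and outside $B$*
$$|g|\le t_*:=C\big(\log(eN)/N\big)^{\alpha/(2\alpha+2d)} .$$

On this event, overwriting a classifier on $B$ cannot increase its excess risk, and caps that risk at $C_\beta t_*^{1+\beta}$. We may therefore run Rule 1 or Rule 2 on the other half of the users and then overwrite. This attains (3), with a logarithmic factor in $\rho_P$, without knowledge of $\gamma$. It keeps the private-only rate, up to that factor, even if every public data set is forged.

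## 5 Strong Sources and the Order of Publication

### 5.1 Strong Sources

The rate changes form at $\gamma=1/2$. For smaller $\gamma$, the most damaging errors a forger can hide lie in small regions where $|g|$ is large. The private sample can correct those regions, so the two sample sizes multiply. We determine the rate when no single data set is better than the private sample.

**Theorem 5.** *Let $\gamma<1/2$, $d\ge2$ and $n\le N^{(2\gamma\alpha+d)/(2\alpha+2d)}$, with $C_\beta$ as in Theorem 1. Up to a power of $\log(MN)$, the minimax rate of sequentially interactive procedures, in the sense of Theorems 1 and 3, is (3) with $\rho_{\rm id}$ replaced by*
$$n^{-1}N^{-\frac{\alpha(1-2\gamma)}{2\alpha+2d}} .$$
*Two rounds of reports suffice.*

### 5.2 The Order of Publication

If the data sets are shuffled, an invalid one may depend on valid ones with larger indices. Call this the *unordered model*: the valid data sets are independent i.i.d. samples, and the others may depend on all of them.

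**Theorem 6.** *Let $\alpha=\gamma=1$, $\beta=0$ and $d=2$. Let $k$ be a large prime, $M=k^2$, and $n=N=k^3$. Theorem 3 gives excess risk $O(k^{-1}\sqrt{\log k})$. In the unordered model, every sequentially interactive procedure has an instance on which*
$$\mathbb P\big(\mathcal E(\hat f)\ge c\,k^{-5/6}/\log k\big)\ge1/3 .$$

The forgers use the sampling noise of each valid data set to make it support several false classifiers as well. The construction resembles the overlapping cliques of Steinhardt (2017).

## 6 Conclusion and Discussions

A curator need not decide which public data sets satisfy posterior drift. Given their order of publication, a vanishing fraction of valid data sets can be pooled, and the private sample has only to check a list.

Several questions remain open.

- The sums in (1) are statistical constructions, and we give no efficient implementation.
- A logarithmic gap remains when $\log(M/k)=o(\log M)$.
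- We do not know the rate for $\gamma<1/2$ outside the range of Theorem 5, or the exact rate in the unordered model.
- The lower bound $\rho_{\rm id}$ uses invalid data sets whose records are dependent. The rate may be faster if every data set is an i.i.d. sample from some distribution.

## Appendix A. Proofs

### A.1 Proof of Theorem 1

**Hard instances.** Let $c_0=\min\{1/2,\,c_L/2,\,(2C_\gamma)^{-1/\gamma}\}$. For $r$ the reciprocal of a positive integer, put $w=r\lfloor r^{\alpha\beta-1}\rfloor$, so that $r^{\alpha\beta}/2\le w\le r^{\alpha\beta}$. Tile the slab $[0,w]\times[0,1]^{d-1}$ by $\bar m=wr^{-d}$ cubes $B_j$ of side $r$. Set
$$\phi_j(x)=c_0\operatorname{dist}(x,\mathbb R^d\setminus B_j)^\alpha,\qquad b=\int\phi_j\asymp r^{\alpha+d}.$$

Fix $m\le\bar m$ and call the first $m$ cubes *active*. For $\sigma\in\{-1,0,1\}^m$, extended by $\sigma_j=1$ for $j>m$, let
$$g_\sigma(x)=c_0(x_1-w)_+^\alpha+\sum_{j\le\bar m}\sigma_j\phi_j(x).$$
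Let $P_\sigma$ and $Q_\sigma$ have uniform marginals, with regression functions $g_\sigma$ and $C_\gamma\operatorname{sign}(g_\sigma)|g_\sigma|^\gamma$ respectively. On the cubes, the latter is bounded in absolute value by $v=r^{\alpha\gamma}/2$. The vector $\sigma=0$ serves only as a reference.

For $\sigma\in\{-1,1\}^m$, we have $g_\sigma=c_0\operatorname{sign}(u)|u|^\alpha$ for a $1$-Lipschitz function $u$. Assumption 1 follows. With $z=(t/c_0)^{1/\alpha}$,
$$P_X(|g_\sigma|\le t)\le\min(1,z)+w\min(1,2dz/r)\le(2d+1)z^{\alpha\beta}.$$
So Assumption 2 holds when $C_\beta\ge(2d+1)c_0^{-\beta}$. Assumption 3 holds by construction.

Given $\hat f$, let $\hat\sigma_j=\operatorname{sign}\int\phi_j\hat f$. Each wrong coordinate contributes at least $b/2$ to the excess risk. Say that the procedure *succeeds* if $\hat\sigma$ and $\sigma$ differ in fewer than $m/8$ active coordinates. If it fails, then $\mathcal E(\hat f)\ge mb/16$.

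**Three tools.** First, let $R$ be an $\varepsilon$-LDP channel. Let $\psi_z(x,y)\in[e^{-\varepsilon},e^\varepsilon]$ be the density of $R(\cdot\mid x,y)$ with respect to the output law $RP_0$. Then $RP_\sigma$ has density $1+\langle\sigma,a(z)\rangle\ge e^{-\varepsilon}$, where
$$a_j(z)=\tfrac12\int\phi_j(x)\big(\psi_z(x,1)-\psi_z(x,-1)\big)dx,\qquad |a_j(z)|\le2\varepsilon b .$$
Bounding KL by $\chi^2$ gives
$$\mathrm{KL}(RP_\sigma\|RP_{\sigma'})\le e\,\mathbb E_{RP_0}\langle\sigma-\sigma',a(Z)\rangle^2 .\tag{5}$$

Second, we use Fano's inequality in the following form. Let $I$ be the mutual information between a random parameter and everything the curator sees. Suppose an event has probability $p$ under their joint law and $p_0$ under the product of their marginals. Data processing gives
$$p\log(1/p_0)\le I+\log2,\qquad 2(p-p_0)^2\le I.\tag{6}$$

Third, a $K\times m$ matrix of independent uniform signs has operator norm at most $C(\sqrt K+\sqrt m)$ with probability at least $0.99$ (Vershynin, 2018, Theorem 4.4.5). On this event its rows $\sigma^l$ satisfy
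$$\frac1K\sum_{l\le K}\langle\sigma^l,a\rangle^2\le C(1+m/K)\|a\|_2^2\qquad\text{for all }a\in\mathbb R^m.\tag{7}$$

**Lemma 7.** *There are constants $c,m_0>0$ with the following property. Consider a sequentially interactive procedure. Suppose that $m\ge m_0$, that $Nb^2\le c$, and that one of these conditions holds:*

- *(a) $knr^dv^2\le c$;*
- *(b) $10\theta v\le1$ and $100\,\theta^2nmr^dv^2\le\log L$;*
- *(c) $Nb^2(m+m^2/L)\le c\log L$, and the procedure is non-interactive;*
- *(d) $Nb^2(m+m^2/L)\le c$.*

*Then the procedure fails with probability at least $1/3$ on some instance.*

*Proof.* **(a)** Let $\sigma$ be uniform on $\{-1,1\}^m$. Draw the first $k$ data sets from $Q_\sigma$, and fix the others.

If $\sigma$ and $\sigma'$ differ in one coordinate, then $\mathrm{KL}(Q_\sigma\|Q_{\sigma'})\le6r^dv^2$. Apply the chain rule to the public data and then to the successive reports, using (5). The two laws of the curator's observations have divergence at most $C(knr^dv^2+Nb^2)\le Cc$.

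Since the coordinates of $\sigma$ are independent,
$$I\le\sum_{j}I(\sigma_j;\text{observations}\mid\sigma_{-j})\le Ccm.$$
Hoeffding's inequality gives $p_0\le e^{-m/4}$ for the success event. By (6), the success probability is at most $0.01$ when $c$ is small and $m_0$ is large. The same bound holds if the public data are independent of $\sigma$.

**(b)** The likelihood ratio $\Gamma_\sigma=dQ_\sigma^n/dQ_0^n$ equals $\prod_s(1+Y_s\Delta(X_s))$, where $|\Delta|\le v$ and $\Delta$ vanishes outside the active cubes. Under $Q_0$, labels in the active cubes are uniform.

Put $\vartheta=\theta+8$, so that $1+\vartheta\le10\theta$. Using $1+z\le e^z$, and $\cosh z\le1+z^2$ for $|z|\le1$, we get
$$\mathbb E_{Q_\sigma^n}\Gamma_\sigma^\vartheta=\mathbb E_{Q_0^n}\Gamma_\sigma^{1+\vartheta}\le\exp\big(nmr^d(1+\vartheta)^2v^2\big)\le L.$$
Thus $\eta:=Q_\sigma^n(\Gamma_\sigma>L)\le L^{1-\vartheta}$. Since $k\le M=L^\theta$, it follows that $k\eta\le L^{-7}<0.01$.

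The measure $Q_0^n-L^{-1}\mathbf 1\{\Gamma_\sigma\le L\}Q_\sigma^n$ is nonnegative and has mass $1-L^{-1}+L^{-1}\eta$. Let $F_\sigma$ be its normalization. Then
$$L^{-1}Q_\sigma^n+(1-L^{-1})F_\sigma-Q_0^n=L^{-1}\big(\mathbf 1\{\Gamma_\sigma>L\}Q_\sigma^n-\eta F_\sigma\big).$$

Let $\sigma$ be uniform. Put each index in $G$ independently with probability $1/L$. Draw the valid data sets from $Q_\sigma^n$ and the others from $F_\sigma$. By the last display, the law of the public data given $\sigma$ is within $M\eta/L<0.01$ in total variation of $Q_0^{nM}$, which does not depend on $\sigma$. By part (a), the success probability is at most $0.02$.

A binomial variable with integer mean $k$ has median $k$, so $\mathbb P(|G|\ge k)\ge1/2$. Conditionally on this event, the success probability is at most $0.04$. Some fixed pair $(\sigma,G)$ therefore gives the required instance.

**(c) and (d)** Let $K=\min\{\lfloor L\rfloor,\lfloor e^{m/16}\rfloor\}\ge2$. Two random sign vectors differ in fewer than $m/4$ coordinates with probability at most $e^{-m/8}$. By a union bound, there are $\sigma^1,\dots,\sigma^K$ that satisfy (7) and have pairwise Hamming distances at least $m/4$.

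Form $K$ disjoint groups of $k$ data sets. Draw group $l$ from $Q_{\sigma^l}$, and fix any remaining data sets. In instance $l$, the target is $P_{\sigma^l}$ and group $l$ is valid. The public data have the same law in all $K$ instances, and any output succeeds for at most one $l$.

Let $\mathbb P_l$ be the law of the observations in instance $l$. Let $\mathbb P_0$ be their law with the same public data and private records from $P_0$. By (5) and (7), every channel satisfies
$$\frac1K\sum_l\mathrm{KL}(RP_{\sigma^l}\|RP_0)\le C\varepsilon^2b^2(m+m^2/K),\tag{8}$$
and the same holds with the arguments of KL reversed. Put $\Xi=CNb^2(m+m^2/K)$.

In case (c), the law of the channels does not depend on $l$. For uniform $l$, we therefore have $I\le K^{-1}\sum_l\mathrm{KL}(\mathbb P_l\|\mathbb P_0)\le\Xi$. For small $c$, also $\Xi\le(\log K)/50$. This follows from condition (c) if $K=\lfloor L\rfloor$. Otherwise it follows from $K\ge m$, $\log K\gtrsim m$ and $Nb^2\le c$. Now apply (6) with $p_0\le1/K$, using the first inequality if $K\ge3$ and the second if $K=2$. The success probability is less than $2/3$.

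In case (d), apply the chain rule under $\mathbb P_0$. It gives $K^{-1}\sum_l\mathrm{KL}(\mathbb P_0\|\mathbb P_l)\le\Xi$, even with interaction. Since $K\ge\min\{L/2,m\}$, we have $\Xi\le1/50$ for small $c$. By Pinsker's inequality, the average success probability is at most $1/K+\sqrt{\Xi/2}\le0.6$. ∎

**Conclusion.** Take $m=\bar m$. Then
$$b^2\asymp r^{2\alpha+2d},\quad b^2m\asymp r^{2\alpha+\alpha\beta+d},\quad bm\asymp r^{\alpha(1+\beta)},\quad r^dv^2\asymp r^{2\gamma\alpha+d},\quad mr^dv^2\asymp r^{\alpha(2\gamma+\beta)}.$$
Let $\rho'$ be the largest of $\rho_{\rm pool},\rho_{\rm id},\rho_{\rm val}$. For a small constant $c_1$, choose the largest admissible $r$ with
$$r^{\alpha(1+\beta)}\le c_1\theta^{-(1+\beta)/\gamma}\min\{\rho_P,\rho'\}.$$
Then $Nb^2\le c$. Also $m\ge m_0$, because $\rho_P\le1$ and $\alpha\beta<d$. Condition (a), (b) or (c) holds according to which term equals $\rho'$. For interactive procedures and the modified $\rho_{\rm val}$, condition (d) replaces (c). Lemma 7 gives the theorem. ∎

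### A.2 Proof of Proposition 2

**Lemma 8.** *For every $t\in(0,1]$ there is a marked tree $h$ with $\log(1/\nu(h))\lesssim t^{\beta-d/\alpha}$ such that:*

- *(i) wherever $h\ne0$, we have $\operatorname{sign}h=f^*$ and $2|h|\le C_\gamma|g|^\gamma$;*
- *(ii) wherever $|g|>t$, we have $|h|\gtrsim|g|^\gamma$.*

*Proof.* The oscillation of $g$ on a cube of level $j$ is at most $\omega_j=\max(1,c_Ld^{\alpha/2})2^{-j\alpha}$. Let $J$ be the least integer with $2\omega_J\le t$. Then $J\ge1$ and $2^J\lesssim t^{-1/\alpha}$.

Call a cube of level $j$ *clear* if $\inf|g|>\omega_j$ on it. The root is not clear. Starting from the root, split every cube of level below $J$ that is not clear. Mark each clear leaf by the constant sign of $g$ on it, and mark the other leaves by $0$. Let $e_j$ be the least positive integer with $2^{1-e_j}\le C_\gamma\omega_j^\gamma$. Then (i) holds.

A cube of level $j$ that is not clear lies in $\{|g|\le2\omega_j\}$. So the set $\{|g|>t\}$ is covered by clear leaves. The parent of a clear leaf of level $j$ is not clear, so $|g|\le4\omega_j$ on that leaf. Since $2^{-e_j}\ge\min\{1/2,\,C_\gamma\omega_j^\gamma/4\}$ and $|g|\le1$, property (ii) follows.

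By Assumptions 1 and 2, at most $C2^{j(d-\alpha\beta)}$ cubes of level $j$ are not clear. As $\alpha\beta<d$, the tree has at most $C2^{J(d-\alpha\beta)}$ nodes. Since $e_j\lesssim j$, the unary part of the code has length $O(J^2)$, which obeys the same bound. ∎

Fix this $h$. The initial weights sum to at most one. By (1),
$$\sum_{(h',S):\,i\in S}W(h',S)\big(h'(x)-|h'(x)|\,p_{i,s}(x)\big)=0\qquad\text{for every }x.$$
So the update (2) preserves the total weight on every record, valid or not. All update factors are at least $1/2$. Hence the final weight of $(h,G_0)$ is at most one.

Put $\ell_{i,s}(x)=\big(1-\operatorname{sign}(h(x))\,p_{i,s}(x)\big)/2\in[0,1]$. The update factor of $(h,G_0)$ is $1+Yh(X)\ell_{i,s}(X)$ when $i\in G_0$, and its weight is unchanged otherwise. Therefore, for every realization of the data,
$$\sum_{i\in G_0}\sum_{s\le n}\log\big(1+Y_{i,s}h(X_{i,s})\ell_{i,s}(X_{i,s})\big)\le\log\frac{k(k+1)\binom Mk}{\nu(h)}\lesssim t^{\beta-d/\alpha}+k\log L.\tag{9}$$

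For $i\in G_0$, the record $(X_{i,s},Y_{i,s})$ has law $Q_i$ conditionally on all earlier records. The function $\ell_{i,s}$ is determined by those earlier records. Lemma 8(i) and Assumption 3 give $hg_i\ge2h^2$. Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, the conditional expectation of the corresponding summand in (9) is at least
$$\int\big(hg_i\,\ell_{i,s}-h^2\ell_{i,s}^2\big)\,dP_X\ \ge\ \int h^2\ell_{i,s}\,dP_X .$$

If $h(x)\ne0$ and $f_i(x)\ne f^*(x)$, then $\sum_s\ell_{i,s}(x)\ge n/2$. Taking expectations in (9), dividing by $kn$, and applying Lemma 8(ii) proves (4).

For $\gamma\ge1/2$, Assumption 2 gives
$$\mathcal E(f_i)\le C_\beta t^{1+\beta}+t^{1-2\gamma}\int_{\{f_i\ne f^*,\ |g|>t\}}|g|^{2\gamma}\,dP_X .$$
Take $t=\max\{(kn)^{-\alpha/(2\gamma\alpha+d)},\,(\log L/n)^{1/(2\gamma+\beta)}\}$. If $t\le1$, then (4) bounds the average expected excess risk by $Ct^{1+\beta}$. If $t>1$, this bound is trivial. ∎

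### A.3 Proof of Theorem 3

Suppose $n'$ users report on a partition. Let $\psi$ be constant on cells, bounded by $2$, and nonzero on $K\ge1$ cells. Apply Hoeffding's inequality to the records, and Bernstein's inequality to the $n'K$ Laplace variables. For all $x>0$,
$$\mathbb P\Big(|\widehat T(\psi)-T(\psi)|>\frac C\varepsilon\Big(\sqrt{\frac{Kx}{n'}}+\frac x{n'}\Big)\Big)\le4e^{-x}.\tag{10}$$
On the $q$-grid, write $\omega=c_L(\sqrt d/q)^\alpha$, which bounds the oscillation of $g$ on a cell.

**Rule 0.** If $|g(u)|>2\omega$, then the cell $A$ containing $u$ satisfies $f^*(u)T(\mathbf 1_A)\ge\underline c\,q^{-d}|g(u)|/2$. For $x\ge1$, the threshold in (10) is at most $Cx/\sqrt N$. Moreover $\sqrt Nq^{-d}\omega\asymp1$. So $u$ is misclassified with probability at most $Ce^{-c|g(u)|/\omega}$. Summing over the shells $\{2^j\omega<|g|\le2^{j+1}\omega\}$ and using Assumption 2 gives
$$\mathbb E\,\mathcal E(\hat f)\lesssim\omega^{1+\beta}\lesssim\rho_P,$$
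the rate of Berrett and Butucea (2019). Markov's inequality finishes this case.

**Lemma 9.** *Fix any $H$ candidates, and let $\mathcal E_*$ be their least excess risk. With probability at least $1-\delta/3$, Rule 1 has excess risk at most $\mathcal E_*+C(L\log L/N)^{1/2}$. With probability at least $1-\delta/3$, Rule 2 has excess risk at most $C\mathcal E_*+C(\log L/N)^{\alpha(1+\beta)/(2\alpha+\alpha\beta+d)}$.*

*Proof.* Put $x=\log(12H/\delta)\asymp\log L$.

For Rule 1, we may assume $Hx\le N$, since otherwise the bound is trivial. By (10) and a union bound, all $H$ scores are accurate to $C\sqrt{Hx/N}$. The claim follows.

For Rule 2, we may assume $x\le N$. We first bound the cost of rounding. Cells with $\inf|g|\le\omega$ contribute at most $C\omega^{1+\beta}$ to any excess risk. On every other cell, $g$ has constant sign and $\sup|g|\le2\inf|g|$. If $\bar f$ is wrong on such a cell, then $f$ is wrong on at least half of it. Therefore
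$$\mathcal E(\bar f)\le(4\overline c/\underline c)\,\mathcal E(f)+Cq^{-\alpha(1+\beta)}.\tag{11}$$

Let $\bar f_*$ be the best rounded candidate. For every classifier $f$ and every $s>0$, we have $P_X(f\ne f^*)\le C_\beta s^\beta+\mathcal E(f)/s$. So a rounded candidate $\bar f$ with $\mathcal E(\bar f)>0$ differs from $\bar f_*$ on at most $Cq^d\mathcal E(\bar f)^{\beta/(1+\beta)}$ cells.

Apply (10) to all the differences $\bar f-\bar f_*$. With probability at least $1-\delta/3$, the selected classifier satisfies
$$\mathcal E(\hat f)\le\mathcal E(\bar f_*)+C\Big(q^d\,\mathcal E(\hat f)^{\beta/(1+\beta)}\,x/N\Big)^{1/2}.$$
Hence $\mathcal E(\hat f)\le2\mathcal E(\bar f_*)+C(q^dx/N)^{(1+\beta)/(2+\beta)}$. The choice of $q$ gives $q^dx/N\lesssim q^{-\alpha(2+\beta)}$. Together with (11), this proves the claim. ∎

**Rules 1 and 2.** The $H$ sampled indices all miss $G_0$ with probability at most $e^{-H/L}\le\delta/3$. Otherwise, the first sampled index in $G_0$ is uniform on $G_0$ and independent of the data. By Proposition 2 and Markov's inequality, its classifier has excess risk at most $C(\rho_{\rm pool}+\rho_{\rm id})$, except with probability $\delta/3$. The candidates are independent of the private records, so Lemma 9 applies conditionally on them. ∎

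### A.4 Proof of Proposition 4

Use the $q$-grid with $q=\lceil(N/\log(eN))^{1/(2\alpha+2d)}\rceil$. By (10), with probability at least $1-\delta$, every $\widehat T(\mathbf 1_A)$ is within $z=C\sqrt{\log(eN)/N}$ of its mean. Work on this event.

Let $B$ be the union of the cells with $|\widehat T(\mathbf 1_A)|>z+\overline c\,q^{-d}\omega$. Label each of them by $s_A=\operatorname{sign}\widehat T(\mathbf 1_A)$. On such a cell $\sup s_Ag>\omega$, so $s_Ag>0$ throughout the cell.

On any other cell, either $g$ vanishes somewhere, or
$$\underline c\,q^{-d}\inf|g|\le|T(\mathbf 1_A)|\le2z+\overline c\,q^{-d}\omega.$$
In both cases $\sup|g|\lesssim zq^d+\omega\lesssim q^{-\alpha}$. ∎

### A.5 Proof of Theorem 5

**Upper bound.** Rule 0 attains $\rho_P$. For the other term of the minimum, apply Proposition 4 to half of the users, and overwrite every candidate on $B$. On the event of that proposition, the overwritten $f_i$ has excess risk at most
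$$\mathcal E_i'=\int_{\{f_i\ne f^*,\ |g|\le t_*\}}|g|\,dP_X .$$

Let $t_0=(kn)^{-\alpha/(2\gamma\alpha+d)}$. On the shell $\{u<|g|\le2u\}$, we have $|g|\le(2u)^{1-2\gamma}|g|^{2\gamma}$. Apply (4) with $t=u$ for each $u=2^jt_0\le\min(1,t_*)$, $j\ge0$:
$$\frac1k\sum_{i\in G_0}\mathbb E\,\mathcal E_i'\lesssim t_0^{1+\beta}+\sum_u\Big(\frac{u^{1+\beta-2\gamma-d/\alpha}}{kn}+\frac{u^{1-2\gamma}\log L}{n}\Big)\lesssim\rho_{\rm pool}+\frac{t_*^{1-2\gamma}\log L}{n}.$$
The first exponent in the sum is negative because $\alpha(1+\beta)\le2\le d$, and the second is positive. In a second round, select among the overwritten candidates with the remaining users, as in Section A.3. Running both steps at confidence level $\delta/2$ gives the bound.

**Lower bound.** Cases (a) and (d) of Lemma 7 give the pooling and validation terms, as before. For the remaining term, let
$$1/r=\big\lceil c_1^{-1}\theta^{1/(\gamma\alpha)}N^{1/(2\alpha+2d)}\big\rceil$$
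with $c_1$ small. Then $Nb^2\le c$, $10\theta v\le1$ and $\bar m\ge m_0$. The hypothesis on $n$ gives $\theta^2nr^dv^2\le c_1^{2\gamma\alpha+d}$.

Let $m$ be the largest integer at most $\bar m$ with $100\,\theta^2nmr^dv^2\le\log2$. For small $c_1$, we have $m\ge m_0$. Lemma 7(b) gives a lower bound of order
$$mb\asymp\min\big\{r^{\alpha(1+\beta)},\ r^{\alpha(1-2\gamma)}/(\theta^2n)\big\}.$$
Up to a power of $\theta\le\log_2M$, this is the minimum of $\rho_P$ and the claimed term. ∎

### A.6 Proof of Theorem 6

The upper bound follows by substitution in (3). For the lower bound, use the family of Section A.1 with $1/r=\lceil k^{5/6}\log k\rceil$. Then $w=1$, $m=\bar m=r^{-2}$, $b\asymp r^3$ and $v=r/2$.

Index the data sets by the points of the plane $\mathbb F_k^2$. Fix $J=\lceil k^{1/3}\rceil$ slopes, and consider the $K=kJ$ lines with these slopes. Each line has $k$ points, each point lies on $J$ lines, and two points share at most one line. Give each line $l$ an independent uniform vector $\sigma^l\in\{-1,1\}^m$.

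**An auxiliary law for the public data.** Draw all covariates independently and uniformly. Fix a data set $i$ and a cube $B_j$. Let $y=(y_s)$ denote the labels of the records of $D_i$ that fall in $B_j$, and put $\Delta_s=C_\gamma\phi_j(X_s)$. Define
$$\mu_\pm(y)=\prod_s\frac{1\pm y_s\Delta_s}2,\qquad \bar\mu=\frac{\mu_++\mu_-}2,\qquad \tau(y)=\tanh\Big(\sum_sy_s\operatorname{artanh}\Delta_s\Big).$$
Then $\mu_\pm=\bar\mu\,(1\pm\tau)$.

Put $U_{ij}=\sum_{l\ni i}\sigma_j^l$, and let $[\,\cdot\,]$ denote clipping to $[-1,1]$. Given the covariates and all the $\sigma^l$, draw these label blocks independently from
$$\bar\mu(y)\big(1+[\tau(y)U_{ij}]\big).\tag{12}$$
This is a probability distribution, because $\bar\mu$ is even in $y$ and the clipped term is odd.

**Every line looks valid.** Fix a line $l$, and condition on $\sigma^l$ and the covariates. No other line contains two points of $l$. So the variables $U_{ij}$, for $i\in l$ and $j\le m$, are independent, with means $\sigma_j^l$. The corresponding label blocks are therefore independent too.

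Without clipping, averaging (12) over $U_{ij}$ would give exactly $\mu_{\sigma_j^l}$. Since $|\tau U_{ij}|\le J$, the law of the data sets on $l$, given $\sigma^l$, is within total variation distance
$$kmJ\,\max_{i\in l,\ j\le m}\mathbb P(|\tau(y)U_{ij}|>1)$$
of $Q_{\sigma^l}^{kn}$. In this probability the covariates are random, and $y\sim\bar\mu$ is independent of $U_{ij}$.

By symmetry we may take $y\sim\mu_+$. The argument of $\tanh$ is then a sum of $n$ independent terms bounded by $r$, each with mean and second moment $O(r^4)$. By the inequalities of Bernstein and Hoeffding, except with probability $O(k^{-5})$,
$$|\tau|\lesssim nr^4+\sqrt{nr^4\log k}+r\log k\lesssim k^{-1/6}(\log k)^{-3/2},\qquad |U_{ij}|\lesssim k^{1/6}(\log k)^{1/2}.$$
The product of these bounds is below one for large $k$. Since $kmJ=O(k^3\log^2k)$, the total variation distance is $o(1)$.

For each pair $(l,\sigma)$, define an instance of the unordered model as follows. The target is $P_\sigma$, and the data sets on $l$ are drawn from $Q_\sigma$. The other data sets are drawn from their auxiliary conditional law, given $\sigma^l=\sigma$ and the data sets on $l$. The public data in this instance are within $o(1)$ in total variation of the auxiliary law given $\sigma^l=\sigma$. It therefore suffices to bound the success probability under the auxiliary law, with $l$ uniform and target $P_{\sigma^l}$.

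**The private sample cannot find the line.** Condition on all the vectors $\sigma^l$. They satisfy (7) with probability at least $0.99$, and we assume that they do. The law of the public data does not depend on $l$. Define $\mathbb P_l$ and $\mathbb P_0$ as in Lemma 7(d). By (8) and the chain rule,
$$\frac1K\sum_l\mathrm{KL}(\mathbb P_0\|\mathbb P_l)\lesssim Nb^2(m+m^2/K)\lesssim k^3r^4+k^{5/3}r^2=o(1).$$

Success requires $\langle\hat\sigma,\sigma^l\rangle>3m/4$. By (7), any fixed $\hat\sigma$ achieves this for at most a fraction $C(1/m+1/K)=o(1)$ of the lines. Pinsker's inequality now bounds the overall success probability by $0.01+o(1)$.

So on some instance $(l,\sigma)$, the procedure fails with probability at least $1/3$. Failure implies $\mathcal E(\hat f)\ge mb/16\asymp k^{-5/6}/\log k$. ∎
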